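# Uniqueness and nonuniqueness for Hamilton-Jacobi equations without conditions at infinity: homogeneous and polynomial Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find all homogeneous polynomials $H$ for which a continuous viscosity solution of $u_t+H(Du)=0$ on $\mathbb R^n$ is determined by its initial values, when nothing is assumed at infinity. In degree at least two they are, after a linear change of coordinates, the definite forms in some of the variables. For a polynomial of degree at least two whose leading form has no nonzero real critical point, uniqueness holds if and only if that form is definite. From degree three on, the same condition decides whether the Hopf formula gives the only solution for all convex Lipschitz data. In particular, uniqueness fails for $u_t+u_x^2-u_y^2=0$. We also show that $u_t+u_x^2u_y^2=0$ has two *bounded* continuous solutions with the same smooth initial function.

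*Mathematics Subject Classification.* 35F21, 35A02, 35D40, 49L25.

*Key words and phrases.* Hamilton-Jacobi equations, Hopf formula, nonconvex Hamiltonians, uniqueness, viscosity solutions.

## 1. Introduction

Given continuous functions $H,g:\mathbb R^n\to\mathbb R$, consider the Cauchy problem

$$u_t+H(Du)=0\quad\text{in }\mathbb R^n\times(0,T),\tag{1}$$

$$u(\cdot,0)=g.\tag{2}$$

It has at most one uniformly continuous viscosity solution ([7], [13]). A condition of this kind is foreign to the explicit formulas of Hopf and Lax, which make sense for far more general data ([2], [14]). One would like to know whether the equation alone determines the solution. We say that $H$ has the *uniqueness property* if, for every $T$, two viscosity solutions of (1) which are continuous on $\mathbb R^n\times[0,T)$ and agree at $t=0$ are equal.

This property holds when $H$ is globally Lipschitz [13] and when $H$ is convex and superlinear [15]. Further results, under assumptions on the structure of $H$ or on the growth of the solutions, are given in [3], [4], [8], [9]. Penot and Volle [14] show that the Hopf formula solves (1) for a very large class of nonconvex Hamiltonians, but they compare it with supersolutions only when $H$ is bounded above by a function of linear growth ([14], Theorems 6.6 and 6.8).

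The closest negative result known to us is that of Goritsky and Panov ([11], [12]). They construct nonzero locally bounded entropy solutions with zero initial values for conservation laws whose flux is an odd power. After integration in $x$, this shows that $H(p)=p^3$ lacks the uniqueness property. Examples with a flux depending on $x$ appear in [10]. One-dimensional examples say nothing about $p_1^2-p_2^2$, which is convex or concave on each line, nor about nonnegative polynomials, which have even degree on each line.

Our aim is to settle the question for homogeneous polynomials (*forms*, for short) and for generic polynomials. A form is *definite* if it is positive off the origin or negative off the origin. We prove the following.

- A form of degree $m\ge2$ has the uniqueness property if and only if, in suitable linear coordinates, it is a definite form in some of the variables (Theorem 6.1).
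- A polynomial of degree $m\ge2$ whose leading form has no nonzero real critical point has the property if and only if that form is definite (Theorem 6.2).
- A continuous Hamiltonian which is positively homogeneous of degree $m>1$ lacks the property if it changes sign or if its zero set is not convex (Theorem 6.3).
- For a form of constant sign whose zero set is not a linear subspace, uniqueness fails even among bounded solutions with $C^\infty$ data (Corollary 4.3).

By the last statement, "bounded and uniformly continuous" cannot be weakened to "bounded and continuous" in the classical uniqueness theorem, even for a polynomial $H$ in the plane.

Section 2 contains the positive result, whose proof combines known devices. The main constructions are in Sections 3 and 4. Section 5 adapts the example of Goritsky and Panov to Hamiltonians without symmetry or homogeneity. The criteria are deduced in Section 6.

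Throughout, sub- and supersolutions are continuous, $\partial^\pm u$ are the Fréchet super- and subdifferentials in $(x,t)$, $r_+:=\max(r,0)$ and $f\vee g:=\max(f,g)$. A *subsolution* satisfies $q+H(p)\le0$ for $(p,q)\in\partial^+u$, a *supersolution* satisfies $q+H(p)\ge0$ for $(p,q)\in\partial^-u$, and a *solution* is both. We use three classical facts, valid for every continuous $H$ ([5], [7], [13]).

**(F1)** For Lipschitz $g$ there is a solution $S_tg$ which is Lipschitz on $\mathbb R^n\times[0,\infty)$, with a constant depending only on $H$ and the Lipschitz constant of $g$. On any time interval, a Lipschitz subsolution stays below a Lipschitz supersolution if it starts below it.

**(F2)** On a bounded cylinder, a subsolution lies below a supersolution if it does so on the base and on the lateral boundary.

**(F3)** A locally uniform limit of solutions is a solution.

Thus $(S_t)$ is an order-preserving semigroup which commutes with the addition of constants and does not increase uniform distances. By Ascoli's theorem, it is continuous for locally uniform convergence of data with bounded Lipschitz constants.

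We also use three elementary reductions.

**(R1)** The map $u\mapsto-u(-x,t)$ exchanges the solutions for $H$ and for $-H$. The map $u\mapsto u(x+t\xi,t)+at$ removes a term $\xi\cdot p+a$ from $H$.

**(R2)** Let $e_1,\dots,e_k$ be linearly independent, and let $w$ be a solution on $\mathbb R^k$ for the Hamiltonian $s\mapsto H(p_0+\sum s_ie_i)$. Then $p_0\cdot x+w(e_1\cdot x,\dots,e_k\cdot x,t)$ solves (1).

**(R3)** If $H(p',p'')$ does not depend on $p''$, then sub- and supersolutions restrict to sub- and supersolutions on each slice $x''=x_0''$. To see this, add $\pm|x''-x_0''|^2/\eta$ to the test function and let $\eta\to0$.

## 2. Coercive Hamiltonians

In this section $H$ is continuous and, for some $m>1$, $c>0$ and $C\ge0$, the following conditions hold for all $p,r\in\mathbb R^n$.

**(U1)** $H(p)\ge c|p|^m-C$.

**(U2)** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $H(p+r)\le H(p)+\varepsilon(1+|p|^m)+C_\varepsilon|r|^m$.

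**(U3)** $H(\mu p)\le\mu H(p)+C(1-\mu)$ for $0<\mu\le1$.

**Example 2.1.** Let $H$ be continuous, positively homogeneous of degree $m>1$ and positive off the origin. Then (U1) and (U3) are clear. For (U2), use homogeneity and uniform continuity on a ball when $|r|/|p|$ is small. Otherwise $H(p+r)$ is at most a constant times $|r|^m$.

**Example 2.2.** Let $H$ be a polynomial of degree $m\ge2$ with positive definite leading form, such as $(|p|^2-1)^2$. Then (U1) is clear and (U2) follows from Young's inequality. The polynomial $H(p)-p\cdot DH(p)$ is bounded above. If $C$ exceeds its supremum, then $\mu\mapsto(H(\mu p)-C)/\mu$ is nondecreasing, which gives (U3).

The proof below uses a change of unknown, as in [4], and a differential inequality for a perturbed difference of solutions, as in [9]. The required growth estimate comes from the inequality behind Theorem 6.2 of [14], read backward in time.

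**Theorem 2.1.** *Assume (U1)–(U3). Let $u$ be a subsolution and $v$ a solution of (1), both continuous on $\mathbb R^n\times[0,T)$. If $u(\cdot,0)\le v(\cdot,0)$, then $u\le v$. In particular, $H$ and $-H$ have the uniqueness property.*

*Proof.* Fix $0<T_1<T_2<T$. Put $m':=m/(m-1)$ and $\rho(x):=(1+|x|^2)^{m'/2}$, so that $|D\rho|^m\le(m')^m\rho$. By (U1), the convex conjugate $H^*$ is bounded above by a multiple of $\rho$.

Since $H(p)\ge p\cdot\xi-H^*(\xi)$, the function $v(x+t\xi,t)-tH^*(\xi)$ is a subsolution for the zero Hamiltonian. Hence it is nonincreasing in $t$. This gives

$$v(0,T_2)\le v(x,t)+(T_2-t)H^*\big(-x/(T_2-t)\big).$$

Therefore $v\ge-K\rho$ on $\mathbb R^n\times[0,T_1]$ for some $K$.

Given $N$, choose a $C^1$ function $\theta$, bounded above, with $0<\theta'\le1$ and $\theta(s)=s$ for $s\le N$. Put $\tilde u:=\theta(u+Ct)-Ct\le u$. The elements of $\partial^+\tilde u$ have the form $(\mu p,\mu q-C(1-\mu))$ with $(p,q)\in\partial^+u$ and $0<\mu\le1$. By (U3), $\tilde u$ is a subsolution.

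For $\varepsilon>0$ with $(1+\varepsilon)T_1<T$, put

$$\hat u(x,t):=\tilde u(x,(1+\varepsilon)t)-\varepsilon(C+c)t.$$

By (U1), each $(p,q)\in\partial^+\hat u$ satisfies $q+H(p)\le-\varepsilon c(1+|p|^m)$. By (U2) there is $C_1>0$ such that

$$q+H(p-r)\le C_1|r|^m\qquad\text{for all }(p,q)\in\partial^+\hat u,\ r\in\mathbb R^n.\tag{3}$$

We claim that $w:=\hat u-v$ is a subsolution of $w_t-C_1|Dw|^m=0$. Let $w-\varphi$ have a strict local maximum at $z_0=(x_0,t_0)$, with $\varphi$ of class $C^1$. Maximize $\hat u(z)-v(z')-\varphi(z)-|z-z'|^2/\eta$ near $(z_0,z_0)$. This gives points $z_\eta,z'_\eta\to z_0$ and $(P,Q)\in\partial^-v(z'_\eta)$ such that

$$(P+D\varphi(z_\eta),\,Q+\varphi_t(z_\eta))\in\partial^+\hat u(z_\eta).$$

Since $Q+H(P)\ge0$, inequality (3) yields $\varphi_t\le C_1|D\varphi|^m$ at $z_\eta$. Letting $\eta\to0$ proves the claim.

We have $w(\cdot,0)\le0$, and $w\le K_1\rho$ on $\mathbb R^n\times[0,T_1]$ for some $K_1>0$. Choose $\tau$ such that $T_1/\tau$ is an integer and $1/\tau\ge C_1(m')^m(K_1+2)^m$. Let $\beta$ be a $C^1$ function vanishing on $(-\infty,0]$, with $0\le\beta'\le1$ and $\beta(s)\ge s-1$. For $R,\eta>0$ and $0\le t<\tau$, set

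$$\Phi(x,t):=\beta\big((K_1+1+t/\tau)\rho(x)-R\big)+\frac{\eta}{\tau-t}.$$

Then $\Phi_t>C_1|D\Phi|^m$, so $w-\Phi$ has no interior maximum. It is negative at $t=0$, and it tends to $-\infty$ as $|x|\to\infty$ or $t\to\tau$. Hence $w\le\Phi$.

Letting $R\to\infty$ and $\eta\to0$ gives $w\le0$ up to time $\tau$. Repeating the argument gives $w\le0$ up to time $T_1$. Finally let $\varepsilon\to0$, $N\to\infty$ and $T_1\to T$. The assertion about $-H$ follows from (R1). □

**Corollary 2.2.** *Assume (U1)–(U3), and let $g:\mathbb R^n\to\mathbb R$ be convex. Then the Hopf function $(g^*+tH)^*$ is the only continuous solution of (1)–(2).*

*Proof.* This function is convex and lower semicontinuous in $(x,t)$. It equals $g$ at $t=0$ and is at most $g+Ct$. Hence it is continuous on $\mathbb R^n\times[0,\infty)$. By [14], Proposition 2.1 and Theorem 2.4, it is a solution whenever $g$ is finite and convex and $H$ is continuous and bounded below. Theorem 2.1 applies. □

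## 3. Hamiltonians with a null direction

In view of (R1) and (R2), we carry out the constructions for the equation

$$u_t=F(Du),\tag{4}$$

in one or two space variables. Subsolutions now satisfy $q\le F(p)$, and $S_t$ denotes the semigroup of (4).

In this section and the next, $F$ is continuous on $\mathbb R^2$ and positively homogeneous of degree $m>1$. Points of the plane are written $z=(x,y)$. Homogeneity gives, for $\lambda,\mu>0$ and $z_0\in\mathbb R^2$,

$$S_t\big[\mu f(\lambda\,\cdot+z_0)\big](z)=\mu\,(S_{\mu^{m-1}\lambda^mt}f)(\lambda z+z_0).\tag{5}$$

We shall also need a local estimate. Suppose that $0\le S_tf\le M$ on the closed ball $B(z,r)$ for all $t\ge0$, and that $f$ is $L$-Lipschitz on this ball. Put $L':=\max(L,M/r)$ and $C':=\max_{|p|\le L'}|F(p)|$. Applying (F2) with the functions $f(z)\pm(L'|\cdot-z|+C't)$, we get

$$|S_tf(z)-f(z)|\le C't.\tag{6}$$

The assumption of this section is the following.

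**(W)** $F(0,1)=0$, and $F(1,\sigma)>0$ for all large $\sigma$. Moreover, either $F(1,\sigma)\to+\infty$ as $\sigma\to+\infty$, or $F(1,0)\le0$.

**Example 3.1.** The forms $p_1p_2$ and $p_1^4+p_1^2p_2^2$ satisfy (W). The form $p_1^4$ does not.

**Theorem 3.1.** *Under (W), there are a nonnegative $g\in C^\infty(\mathbb R^2)$ and two nonnegative solutions of (4), continuous on $\mathbb R^2\times[0,\infty)$, which equal $g$ at $t=0$ and differ at arbitrarily small positive times.*

The function $g$ will be a sum of widely separated bumps. Left alone, distant bumps take very long to interact. But if a high plateau is placed above one of them, the corner between the two fills quickly, and the plateau descends far enough to meet the next bump. The second solution is such a chain reaction started at infinity. This picture is borrowed from the growth of droplets in bootstrap percolation [1]. The passage to the limit follows the Runge and Mittag-Leffler scheme familiar from linear equations.

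Let $\mathcal B$ be the set of nonnegative Lipschitz functions with compact support. Let $\mathcal B_k$ consist of those whose support lies in the open half-plane $\{y>k\}$.

**Lemma 3.2.** *Suppose $F(0,1)=0$, and let $g\in\mathcal B$. The function*

$$U(z,t):=\sup_{b\in\mathcal B_k}S_t(g\vee b)(z)$$

*is continuous on $\{y<k\}\times[0,\infty)$ and solves (4) there, with initial value $g$. On each compact subset it is a uniform limit of functions $S_t(g\vee b)$ with $b\in\mathcal B_k$.*

*Proof.* We may take $k=0$. Let $M:=\max g$. If $b\in\mathcal B_0$ is $L$-Lipschitz, then $g\vee b\le M+Ly_+$, and the right side is a stationary solution. Hence $0\le U\le M$ for $y\le0$. Estimate (6), applied on balls contained in $\{y\le0\}$, is uniform in $b$. It gives the continuity of $U$ at $t=0$ and its initial value.

For $\lambda,\mu>0$ and $\tau\in\mathbb R$, put $\Theta f(x,y):=\mu f(\lambda x+\tau,\lambda y)$. This map is a bijection of $\mathcal B_0$, and $\Theta(g\vee b)=\Theta g\vee\Theta b$. By (5) and the contraction property, for $y<0$ we have

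$$\big|\mu U(\lambda x+\tau,\lambda y,\mu^{m-1}\lambda^mt)-U(x,y,t)\big|\le\|\Theta g-g\|_\infty.$$

The right side tends to $0$ as $(\lambda,\mu,\tau)\to(1,1,0)$. For fixed $x$, $y<0$ and $t>0$, the map

$$(\lambda,\mu,\tau)\mapsto(\lambda x+\tau,\lambda y,\mu^{m-1}\lambda^mt)$$

is a homeomorphism onto $\{y<0\}\times(0,\infty)$. So $U$ is continuous at $(x,y,t)$.

The family $\mathcal B_0$ is closed under $\vee$. Dini's theorem therefore gives the last assertion, and (F3) shows that $U$ is a solution. □

The next lemma replaces a perturbation located above height $k$ by one located above height $k+1$. The price is one more bump, which by itself has no effect on a prescribed region.

**Lemma 3.3.** *Assume (W). Let $g\in\mathcal B$, $b_0\in\mathcal B_k$ and $\delta,R>0$. There are $a\in\mathcal B_k\cap C^\infty$, with support disjoint from that of $g$, and $b\in\mathcal B_{k+1}$ such that*

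*(a) $S_\delta(a\vee b)\ge b_0$;*

*(b) $S_t(g\vee a)=S_tg$ on $\{x\le R\}$ for $0\le t\le R$.*

*Proof.* Take $k=0$, and choose $h\in(0,1)$ such that $b_0$ is supported in $\{y\ge3h\}$. For every large $\sigma$ we can find $\gamma>0$, bounded above independently of $\sigma$, such that

$$\gamma(\theta-h/4)\le F(\theta,\sigma)\quad(0\le\theta\le1),\qquad16R\,F(1,0)\le\gamma\delta.\tag{7}$$

Indeed, for large $\sigma$ we have $F(\theta,\sigma)=\theta^mF(1,\sigma/\theta)>0$ when $0<\theta\le1$. If $F(1,\sigma)\to\infty$, fix $\gamma$ satisfying the second inequality. The first then holds for large $\sigma$, because $F(\theta,\sigma)\to\infty$ uniformly for $\theta\in[h/4,1]$. If $F(1,0)\le0$, the second inequality is automatic, and we choose $\gamma\in(0,1]$ small, depending on $\sigma$.

Define $A>0$ by $A^{m-1}=4\sigma/(\gamma\delta)$, so that $A\to\infty$ with $\sigma$. Put

$$w(x,y,t):=A\sigma\Big[y-h-\frac{ht}{\delta}+\min\Big(0,\ \frac x\sigma-3+\frac{4t}\delta\Big)\Big].$$

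The elements of $\partial^+w$ have the form

$$p=A(\theta,\sigma),\qquad q=A^m\gamma(\theta-h/4),\qquad0\le\theta\le1.$$

By (7), $w$ is a subsolution. For $x\ge-\sigma$ and $y\ge3h$ we have $w(x,y,\delta)\ge A\sigma h$. Thus, for large $\sigma$, the function $w_0:=w(\cdot,0)_+$ satisfies $S_\delta w_0\ge b_0+1$ on the support of $b_0$.

Let $f:=\min(w_0,(N-|z|)_+)$. By the continuity of $S_\delta$ noted after (F3), we have $S_\delta f\ge b_0$ for large $N$. The function $f$ belongs to $\mathcal B_0$, and $f\le A(x-\sigma)_+$ where $y\le2$. Using two cutoff functions of $y$, write $f=a_0\vee b$, where $a_0\in\mathcal B_0$ vanishes for $y\ge2$ and $b\in\mathcal B_1$. Then $a_0\le A(x-\sigma)_+$, so there is a smooth $a\in\mathcal B_0$ with

$$a_0\le a\le A(x-\sigma+2)_+.$$

Assertion (a) follows.

For (b), choose $B,R_0>0$ with $g\le B(R_0-x)_+$. Put $c_1:=B^{m-1}F(-1,0)_+$ and $c_2:=A^{m-1}F(1,0)_+$. Since $\theta^m\le\theta$ on $[0,1]$, the function

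$$B(R_0+c_1t-x)_++A(x-\sigma+2+c_2t)_+$$

is a supersolution as long as the supports of its two terms are disjoint. By (7), $c_2R\le\sigma/4$. So, for large $\sigma$ and $t\le R$, these supports lie on opposite sides of the strip $|x-\sigma/2|\le1$. In particular, $a$ and $g$ have disjoint supports, and $S_t(g\vee a)$ vanishes on the strip.

The function equal to $S_t(g\vee a)$ for $x\le\sigma/2$ and to $0$ for $x\ge\sigma/2$ is then a Lipschitz solution for $t\le R$, with initial value $g$. By (F1) it equals $S_tg$. Taking $\sigma\ge2R$ gives (b). □

*Proof of Theorem 3.1.* We construct smooth functions $g_k\in\mathcal B$, starting from $g_1=0$. Let $U_k$ be the function which Lemma 3.2 associates with $g_k$ and $\mathcal B_k$. Put

$$K_k:=[-k,k]\times[-k,k-\tfrac12]\times[0,k],\qquad z_k:=(0,k+\tfrac12).$$

Given $g_k$, choose $b_0\in\mathcal B_k$ such that $S_t(g_k\vee b_0)\ge U_k-2^{-k-1}$ on $K_k$. Enlarging $b_0$, we may assume that $b_0(z_k)\ge\max g_k+2$. Let $L$ be a Lipschitz constant in $t$ for both $S_tg_k$ and $S_t(g_k\vee b_0)$. Choose $\delta_k\in(0,1/k)$ with $2L\delta_k\le2^{-k-1}$. Apply Lemma 3.3 to $g_k$ and $b_0$, with $\delta=\delta_k$ and $R=k$, and set $g_{k+1}:=g_k\vee a=g_k+a$.

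Since $a\vee b'\in\mathcal B_k$ for each $b'\in\mathcal B_{k+1}$, we have $U_{k+1}\le U_k$ on $\{y<k\}$. On the other hand, (a) gives

$$S_{\delta_k}(g_{k+1}\vee b)\ge(S_{\delta_k}g_k)\vee b_0\ge(g_k\vee b_0)-L\delta_k.$$

Consequently, on $K_k$ and for $t\ge\delta_k$,

$$U_{k+1}(\cdot,t)\ge S_t(g_k\vee b_0)-2L\delta_k.$$

The same bound holds for $t\le\delta_k$, because $U_{k+1}\ge g_k-L\delta_k$ then, and $b_0=0$ on $\{y\le k\}$. We have proved that

$$0\le U_k-U_{k+1}\le2^{-k}\ \text{ on }K_k,\qquad U_{k+1}(z_k,\delta_k)\ge\max g_k+2.\tag{8}$$

The sequence $(g_k)$ is locally eventually constant, so its limit $g$ is smooth. By (8), $(U_k)$ converges locally uniformly to a solution $U$ with initial value $g$. Since $(z_k,\delta_k)\in K_j$ for $j>k$, we have $U(z_k,\delta_k)\ge\max g_k+1$.

By (b), we may define a solution $u$ with initial value $g$ by setting $u(\cdot,t):=S_tg_k$ on $\{x\le k\}$ for $t\le k$. It satisfies $u(z_k,\delta_k)\le\max g_k$. Hence $u\ne U$ at $(z_k,\delta_k)$, and $\delta_k\to0$. □

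## 4. Bounded solutions

The solutions just constructed need not be bounded. When there are two null directions and $F\ge0$, large heights can be replaced by thin gaps. We keep the continuity and homogeneity of $F$, and we assume the following.

**(B)** $F$ is nonnegative and even, and $F(1,0)=F(0,1)=0$. Both $F(1,\sigma)$ and $F(\sigma,1)$ tend to $+\infty$ as $\sigma\to+\infty$.

**Example 4.1.** The functions $p_1^2p_2^2$ and $|p_1p_2|$ satisfy (B).

Since $F\ge0$, every Lipschitz function of $z$ is a stationary subsolution. Hence $S_tG$ is nondecreasing in $t$. Rectangles below are closed and have sides parallel to the axes. We write $E^\varepsilon$ for the closed $\varepsilon$-neighborhood of $E$ in the maximum norm.

**Lemma 4.1.** *Assume (B). For each rectangle $R$ and each $\delta>0$ there is $\varepsilon\in(0,1]$ with the following property. If $G\ge0$ is Lipschitz and equals $1$ outside $R^\varepsilon$, then $S_\delta G\ge1-\delta$ on $(\partial R)^\varepsilon$.*

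*Proof.* Let $\ell$ be the length of the longer side, and put $c:=(\ell+5)/\delta$. Choose $\varepsilon$ such that $F(1,1/\varepsilon)$ and $F(1/\varepsilon,1)$ are at least $c^m$. Place the origin at the upper right corner of $R$, and put

$$w(x,y,t):=1-t+\min(0,\ x+y/\varepsilon-3+ct).$$

This is a subsolution, since $\theta c-1\le(\theta c)^m\le F(\theta,\theta/\varepsilon)$ for $0\le\theta\le1$.

If $w(x,y,0)>0$, then $x>1$ or $y>\varepsilon$, so $G(x,y)=1$. Hence $w(\cdot,0)\le G$. Within distance $\varepsilon$ of the upper side we have $x+y/\varepsilon\ge-\ell-2$, so $w(x,y,\delta)=1-\delta$ there. The other three sides are treated by exchanging $x$ and $y$ and by using the evenness of $F$. □

**Theorem 4.2.** *Under (B), there are $g\in C^\infty(\mathbb R^2)$ and two solutions $u,U$ of (4), continuous on $\mathbb R^2\times[0,\infty)$ and with values in $[0,1]$, which equal $g$ at $t=0$. They differ at arbitrarily small positive times.*

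*Proof.* Let $R_1:=[-1,1]^2$. Obtain $R_{k+1}$ from $R_k$ by moving one side outward by $1$, taking the four sides in cyclic order. Thus $R_k^1=R_{k+4}$.

Put $\delta_k:=2^{-k-1}$, and let $\varepsilon_k$ be given by Lemma 4.1 for $R_k$ and $\delta_k$. Let $\eta_j:=\min(\varepsilon_j,\dots,\varepsilon_{j+3})$. Choose a smooth function $h_j$ with values in $[0,1]$, equal to $0$ on $\partial R_j$ and to $1$ outside $(\partial R_j)^{\eta_j}$. Set

$$G_0:=1,\qquad G_k:=h_1\cdots h_k,\qquad g:=\prod_{j\ge1}h_j.$$

The last product is locally finite, so $g$ is smooth.

*The first solution.* The function $g_k$, equal to $g$ on $R_k$ and to $0$ elsewhere, is Lipschitz. Let $\Lambda$ be a line containing a side of $R_k$. Both $g_k$ and $g_{k+1}$ vanish on $\Lambda$, because $\Lambda\cap R_{k+1}\subset\partial R_k\cup\partial R_{k+1}$. Every multiple of $\operatorname{dist}(\cdot,\Lambda)$ is a stationary solution. Hence $S_tg_k$ and $S_tg_{k+1}$ vanish on $\Lambda$ for all $t$.

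By (F2), these two solutions coincide on $R_k$. So we may define a solution $u$ by $u(\cdot,t):=S_tg_k$ on $R_k$. It has initial value $g$, takes values in $[0,1]$, and vanishes on every $\partial R_k$ at all times.

*The second solution.* The function $G_k$ equals $1$ outside $R_k^{\varepsilon_k}$. Indeed, $\eta_j\le\varepsilon_k$ for $k-3\le j\le k$, while $R_j^{\eta_j}\subset R_k$ for $j\le k-4$. By Lemma 4.1, $S_{\delta_k}G_k\ge1-\delta_k$ on $(\partial R_k)^{\varepsilon_k}$. Outside that set, $S_{\delta_k}G_k\ge G_k=G_{k-1}$. Thus

$$S_{\delta_k}G_k\ge G_{k-1}-\delta_k\quad\text{on }\mathbb R^2.$$

Since $\sum_{k>j}\delta_k=\delta_j$, iteration gives

$$S_{t-\delta_j}G_j-\delta_j\le S_tG_k\le S_tG_j\qquad(k>j,\ t\ge\delta_j).\tag{9}$$

We now use the scaling argument of Bénilan and Crandall [6]. As $0\le G_j\le1$, relation (5) and the contraction property give

$$\|S_{\mu^{m-1}t}G_j-S_tG_j\|_\infty\le2|\mu-1|\qquad(\mu>0).$$

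This estimate is independent of $j$. Together with (9), it shows that $S_tG_k$ converges uniformly on $\mathbb R^2\times[t_0,\infty)$ for each $t_0>0$. The limit $U$ is a solution with values in $[0,1]$.

On any fixed ball, $G_k=g$ for large $k$. So (6) shows that $U$ extends continuously to $t=0$ with value $g$. Finally, by (9) and Lemma 4.1,

$$U(\cdot,2\delta_j)\ge S_{\delta_j}G_j-\delta_j\ge1-2\delta_j>0\quad\text{on }\partial R_j,$$

whereas $u$ vanishes there. □

**Corollary 4.3.** *Let $H$ be a form of constant sign on $\mathbb R^n$ whose zero set is not a linear subspace. Then, for some bounded $g\in C^\infty(\mathbb R^n)$, problem (1)–(2) has two distinct bounded continuous solutions on $\mathbb R^n\times[0,\infty)$.*

*Proof.* There are zeros $e_1,e_2$ of $H$ whose sum is not a zero, and they are linearly independent. The form $F(s_1,s_2):=|H(s_1e_1+s_2e_2)|$ has even degree. The polynomials $F(1,\sigma)$ and $F(\sigma,1)$ are nonnegative, vanish at $\sigma=0$ and do not vanish at $\sigma=1$. Hence they tend to $+\infty$, and (B) holds. Apply Theorem 4.2, (R1) and (R2). □

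## 5. Affine initial conditions

We turn to (4) on the line. We assume that $F$ is locally Lipschitz and of class $C^2$ outside a bounded interval, that $F(0)=0$, and that for some $m>1$ and $a_\pm>0$,

$$F''(p)/|p|^{m-2}\to\pm a_\pm\qquad\text{as }p\to\pm\infty.\tag{10}$$

**Example 5.1.** These conditions hold for a polynomial of odd degree $m\ge3$ with positive leading coefficient and no constant term. They also hold for $F(p)=ap_+^m-b(-p)_+^m$ with $a,b>0$ and $m>1$.

The pattern of the next solution, an infinite sequence of shocks each of which emits a rarefaction wave tangentially, is due to Goritsky and Panov ([11], [12]). For a pure power the shocks can be written explicitly. Here we obtain them from a functional differential equation.

**Theorem 5.1.** *Under these assumptions, for each finite $T$ there is a solution of (4), continuous on $\mathbb R\times[0,T)$, which vanishes identically at $t=0$ and at no later time.*

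*Proof.* The equation is invariant under $u\mapsto Lu(x/L,t/L)$, so it suffices to find one $T>0$.

*Step 1: tangents.* By (10), $F'(p)\to+\infty$ and $F(p)\sim pF'(p)/m$ as $|p|\to\infty$. Moreover, $F$ is strictly convex near $+\infty$ and strictly concave near $-\infty$. Hence, for large $|p|$, the tangent at $p$ meets the graph at exactly one other point $\bar p$, of the opposite sign. Between $p$ and $\bar p$ the tangent lies below the graph if $p>0$, and above it if $p<0$. Also $F'(\bar p)>F'(p)$.

For large $c$ and $i\in\{+,-\}$, let $p_i(c)$ be the large solution of $F'(p)=c$ with sign $i$. Put $\chi_i(c):=F'(\overline{p_i(c)})$.

As $p\to i\infty$, the functions $s\mapsto F(ps)/(pF'(p))$ converge locally uniformly to $(s_+^m-b(-s)_+^m)/m$ for some $b>0$, and their derivatives converge locally uniformly off $0$. The tangent to this limit at $1$ crosses its graph at one negative point, where the slope is some $\kappa_i>1$. So $\bar p/p$ has a negative limit, and $\chi_i(c)/c\to\kappa_i$.

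Differentiating the relation $F(\bar p)-F(p)=F'(p)(\bar p-p)$, we get

$$\chi_i'(c)=\frac{F''(\bar p)(\bar p-p)}{\chi_i(c)-c}>0,\qquad p=p_i(c).$$

By (10) this expression has a limit, which must be $\kappa_i$. Hence $\alpha_i:=\chi_i'/(\chi_i-c)$ satisfies $c\,\alpha_i(c)\to\kappa_i/(\kappa_i-1)$.

*Step 2: an auxiliary system.* Choose $\lambda$ such that $1<\lambda<(\kappa_i^{1/2}+\kappa_i^{-1/2})/2$ for both $i$. On a half-line $[c_0,\infty)$, consider

$$E_i'+\alpha_iE_i=\lambda\chi_i'\cdot(\alpha_{-i}E_{-i})\circ\chi_i,\qquad E_i(c_0)=1-1/\kappa_i.\tag{11}$$

For $E_i^a(c):=(1-1/\kappa_i)(c/c_0)^{-a}$, the left side minus the right side is

$$c^{-1}(c/c_0)^{-a}\big[1-a(1-1/\kappa_i)-\lambda\kappa_i^{-a}+o(1)\big],$$

where $o(1)$ tends to $0$ as $c\to\infty$ and does not depend on $c_0$. If $c_0$ is large, this is negative for $a=1$ and positive for $a=1/2$.

Starting from $E^1$, solve repeatedly the linear differential equations (11), with the previous iterate on the right side. The iterates increase and stay below $E^{1/2}$. Their limit is a $C^1$ solution with $E_i^1\le E_i\le E_i^{1/2}$.

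With constants $b_\pm$ to be chosen, put

$$\theta_i(c):=\int_c^\infty\alpha_i(s)E_i(s)\,ds,\qquad\xi_i(c):=b_i+\int_{c_0}^cs\,\alpha_i(s)E_i(s)\,ds.$$

Then $\theta_i$ decreases to $0$, the product $c\,\theta_i(c)$ is bounded away from $0$, $\xi_i$ increases to $+\infty$, and $\xi_i'=-c\,\theta_i'$. We claim that

$$\theta_i-\lambda\,\theta_{-i}\circ\chi_i=E_i,\qquad\lambda\,\xi_{-i}\circ\chi_i-\xi_i=\chi_iE_i.\tag{12}$$

In each identity the two sides have the same derivative, by (11). In the first, both sides vanish at infinity. The second holds at $c_0$ for both signs if $b_\pm$ are suitably chosen, since the resulting linear system has determinant $\pm(\lambda^2-1)\ne0$.

*Step 3: the shocks.* For $k\ge1$, let $i_k$ be $+$ if $k$ is odd and $-$ if $k$ is even. Define a curve $\Gamma_k$ by

$$(x_k(c),t_k(c)):=\lambda^k(\xi_{i_k}(c),\theta_{i_k}(c)),\qquad c\ge c_0.$$

Its slope is $dx/dt=-c$.

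To define $\Gamma_0$, put $s(c):=F(p_+(c))/p_+(c)\sim c/m$. We may assume that $c_0$ was taken so large that $0<s(c)<c$, and that the chord from $0$ to $p_+(c)$ lies above the graph of $F$, for all $c\ge c_0$. This is possible because $F(r)/r$ is locally bounded on $[0,\infty)$, is eventually increasing, and tends to $+\infty$. Solve

$$e'=-\frac{e}{c-s}-t_1',\qquad e(c_0)=1,$$

and put $t_0:=t_1+e$ and $x_0:=x_1-ce$. Since $t_1'<0$, we have $e>0$. A computation gives

$$t_0'=-\frac e{c-s}<0,\qquad x_0'=-s\,t_0'.$$

The limit of $t_0$ is $0$, since otherwise $\int e/(c-s)\,dc$ would diverge. Moreover $x_0\to+\infty$, because $s\sim c/m$ and

$$\int_{c_0}^\infty c\,|t_0'|\,dc\ge\int_{c_0}^\infty t_0\,dc\ge\int_{c_0}^\infty t_1\,dc=\infty.$$

Choose $0<T<\inf_{k\ge0}t_k(c_0)$. Over $(0,T]$, each $\Gamma_k$ is the graph of a decreasing $C^1$ function $x=\gamma_k(t)$ with $\gamma_k(0+)=+\infty$. Since $\lambda>1$, we also have $\gamma_k(T)\to+\infty$ as $k\to\infty$.

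*Step 4: the solution.* Let $k\ge1$ and $0<t<T$. The function $c\mapsto x_k(c)+c(t_k(c)-t)$ has derivative $t_k(c)-t$. On the set where $t_k(c)\le t$, it therefore decreases strictly from $\gamma_k(t)$ to $-\infty$. So, for $x\le\gamma_k(t)$, there is a unique $c=c_k(x,t)$ such that

$$t_k(c)\le t,\qquad x+ct=x_k(c)+c\,t_k(c).$$

The function $c_k$ is continuous. For $x<\gamma_k(t)$ it is of class $C^1$ and satisfies $\partial_tc_k=c_k\,\partial_xc_k$. Hence $P_k:=p_{i_k}(c_k)$ satisfies $\partial_tP_k=\partial_xF(P_k)$ there.

By (12) and the definition of $\Gamma_0$, we have $\gamma_k<\gamma_{k+1}$ for all $k\ge0$. The same relations show that, at the point of $\Gamma_k$ with parameter $c$, the value of $c_{k+1}$ is $\chi_{i_k}(c)$ if $k\ge1$, and $c$ if $k=0$.

Define $P:=0$ for $x<\gamma_0(t)$ and $P:=P_k$ for $\gamma_{k-1}(t)<x<\gamma_k(t)$. The values of $P$ on the left and right of $\Gamma_k$ are $p_{i_k}(c)$ and $\overline{p_{i_k}(c)}$ if $k\ge1$. They are $0$ and $p_+(c)$ if $k=0$. In each case $-\gamma_k'$ is the slope of the chord of $F$ between these values, which is the Rankine-Hugoniot relation. Therefore

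$$u(x,t):=\int_{-\infty}^xP(x',t)\,dx'$$

is locally Lipschitz. It is $C^1$ up to the boundary of each region between consecutive curves, with $(u_x,u_t)=(P,F(P))$.

On $\Gamma_k$ with $k$ odd, $P$ jumps down. So $\partial^-u$ is empty and $\partial^+u$ is the chord, which lies below the graph of $F$. On $\Gamma_k$ with $k$ even, including $k=0$, $P$ jumps up. So $\partial^+u$ is empty and $\partial^-u$ is the chord, which lies above the graph. Thus $u$ solves (4).

Since $\gamma_0(0+)=+\infty$, the function $u$ vanishes near each point of the line $t=0$. For each $t\in(0,T)$, it is positive just to the right of $\gamma_0(t)$. □

**Corollary 5.2.** *Suppose that $s\mapsto H(p_0+se)$ is a polynomial of odd degree at least $3$. Then, for $g(x)=p_0\cdot x$ and each finite $T$, problem (1)–(2) has a continuous solution other than the Hopf solution $p_0\cdot x-tH(p_0)$.*

*Proof.* Put $F(s):=H(p_0)-H(p_0+se)$. Replacing $e$ by $-e$ if necessary, we may assume that its leading coefficient is positive. If $w$ is given by Theorem 5.1, take $p_0\cdot x-tH(p_0)+w(e\cdot x,t)$. □

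## 6. Uniqueness criteria

**Theorem 6.1.** *Let $H$ be a nonzero form of degree $m\ge2$ on $\mathbb R^n$. The following assertions are equivalent.*

*(a) $H$ has the uniqueness property.*

*(b) $H$ has constant sign, and $H(p+e)=H(p)$ for all $p$ whenever $H(e)=0$.*

*(c) In suitable linear coordinates, $H$ is a definite form in $p_1,\dots,p_k$ for some $k\le n$.*

*When they fail, uniqueness fails for some $C^\infty$ initial function.*

*Proof.* Under (b), the zero set of $H$ is a linear subspace, and $H$ induces a definite form on the quotient. So (b) implies (c). By (R3), Example 2.1 and Theorem 2.1, (c) implies (a).

Suppose that (b) fails. Assume first that there are a zero $e$ and a point $p$ with $H(p+e)\ne H(p)$. Then $p$ and $e$ are linearly independent, and $\sigma\mapsto H(p+\sigma e)$ is a nonconstant polynomial. For one choice of sign,

$$F(\theta,\sigma):=\pm H(\theta p+\sigma e)$$

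satisfies (W). Theorem 3.1, (R1) and (R2) give two solutions with the same smooth initial function.

Otherwise, $H$ changes sign and induces, on the quotient by its zero set, a form which vanishes only at the origin. The quotient must then have dimension one, and $m$ must be odd. Corollary 5.2 applies with $p_0=0$. □

**Example 6.1.** A quadratic form has the uniqueness property if and only if it is semidefinite, that is, convex or concave.

**Example 6.2.** In the plane, the nonconvex form $p_1^4-p_1^2p_2^2+p_2^4$ has the uniqueness property, and so does $p_1^4$. The form $p_1^4+p_1^2p_2^2+\varepsilon p_2^4$ has it for $\varepsilon>0$ and lacks it for $\varepsilon\le0$.

The hypothesis of the next theorem holds for an open dense set of polynomials of each degree.

**Theorem 6.2.** *Let $H$ be a polynomial of degree $m\ge2$ whose leading form $H_m$ has no critical point in $\mathbb R^n\setminus\{0\}$. Then $H$ has the uniqueness property if and only if $H_m$ is definite. If $m\ge3$, this is also equivalent to the following assertion: for every convex Lipschitz $g$ and every $T$, the Hopf function $(g^*+tH)^*$ is the only continuous solution of (1)–(2).*

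*Proof.* If $H_m$ is definite, uniqueness follows from Example 2.2 and Theorem 2.1. The Hopf function is a solution for every convex Lipschitz $g$ by [2].

Suppose that $H_m$ is not definite. If $m$ is odd, apply Corollary 5.2 with $p_0=0$ and $H_m(e)\ne0$.

If $m$ is even, then $n\ge2$ and $H_m(e)=0$ for some $e\ne0$. Let $H_{m-1}$ be the homogeneous part of $H$ of degree $m-1$. The polynomial $s\mapsto H(p_0+se)$ has no term of degree $m$, and its coefficient of $s^{m-1}$ is

$$DH_m(e)\cdot p_0+H_{m-1}(e).$$

Since $DH_m(e)\ne0$, this is nonzero for some $p_0$. For $m\ge4$, Corollary 5.2 applies.

For $m=2$, remove the affine part of $H$ by (R1). The remaining quadratic form is nondegenerate and not definite, so Theorem 6.1 applies. □

Polynomial structure is not needed for the following statement.

**Theorem 6.3.** *Let $H$ be continuous on $\mathbb R^n$ and positively homogeneous of degree $m>1$. If $H$ is positive off the origin, or negative off the origin, it has the uniqueness property. If $H$ changes sign, or if its zero set is not convex, it does not.*

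*Proof.* The first assertion follows from Example 2.1 and Theorem 2.1.

Suppose that the zero set is not convex. Then there are two linearly independent zeros whose sum is not a zero. Shrink the angle between them to the component of $\{H\ne0\}$, in their plane, which contains that sum. This gives independent zeros $p,e$ such that $H(\theta p+\sigma e)$ has a constant strict sign for $\theta,\sigma>0$. For one choice of sign, $F(\theta,\sigma):=\pm H(\theta p+\sigma e)$ satisfies (W) with $F(1,0)=0$. Theorem 3.1 applies, with (R1) and (R2).

Suppose finally that $H$ changes sign and that its zero set is a convex cone. We claim that $H(e)H(-e)<0$ for some $e$. Take vectors $e_\pm$ with $\pm H(e_\pm)>0$. If they are dependent, the claim holds. Otherwise, consider the unit circle of their plane, and on it the maximal open arcs around $e_\pm/|e_\pm|$ on which $H$ does not vanish. By convexity of the zero set, each of these two disjoint arcs has length at least $\pi$. They are therefore opposite half-circles, which proves the claim.

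Choosing the sign of $e$ suitably, the function $F(s):=-H(se)$ is of the second kind in Example 5.1. Theorem 5.1 and (R2) give a nonzero solution with zero initial value. □

**Remark.** We do not know whether uniqueness for $p_1^2-p_2^2$ can fail among bounded solutions, or for affine data. The criteria above also leave open some nonhomogeneous polynomials whose leading form has a nonzero critical point. They leave open as well some nonpolynomial homogeneous Hamiltonians of constant sign whose zero set is a nontrivial convex cone.
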